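# Load Limits of Randomized Scheduling for PAoI Violation Guarantees with Heterogeneous Sampling Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much traffic the weighted randomized scheduler of Lin, Lu, Hsu and Huang can carry when sources have different sampling periods. Each source requires its peak Age of Information (PAoI) to stay below two of its own periods, the number of sources tends to infinity, and the weights are chosen optimally. With a common period, the violation probability vanishes at every load below one. For the worst choice of periods, we show that the limit is the Liu–Layland bound $\ln 2$, and we determine the behavior just above it. At load $\ln 2+\delta$ with $\delta\to0$, the optimal worst-case violation probability is
$$\exp\left(-(1+o(1))\frac{(\ln 2)^2}{\delta\ln(1/\delta)}\right),$$
both for the worst update and in the long run. With at most $G\ge2$ periods, the limit is $G(2^{1/G}-1)$. A small excess $\delta$ then gives the worst update a violation probability $\Theta(\delta^\kappa)$, where $\kappa^G=(\kappa+1)^{G-1}$. The lower bounds hold for every weight vector, and explicit weights attain them.

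## I. Introduction

Age of Information (AoI) measures how outdated a receiver's knowledge of a source is [1]. Early work optimized its average, for one source [2] and for several sources sharing a channel [3]. Safety-critical applications also need large ages to be rare. This has led to the study of violation probabilities, both for a single queue [4] and for scheduling under saturated traffic [5].

For periodic sources, [6] analyzed a deterministic generalized round-robin policy. Lin, Lu, Hsu and Huang [7] then proposed a randomized framework. Each source has a fixed weight, and a non-empty queue is chosen with probability proportional to its weight, as in lottery scheduling [8]. They bounded the peak AoI (PAoI) violation probability and designed weights for a common sampling period. Heterogeneous periods were left as future work.

The closest results for heterogeneous periods come from real-time scheduling. Liu and Layland [9] showed that fixed priorities meet the deadlines of $G$ periodic tasks up to load $G(2^{1/G}-1)$, whereas earliest-deadline-first (EDF) scheduling reaches load one. Lehoczky [10] obtained the limit $m\ln(1+1/m)$ for deadlines of $m$ periods. Miss rates under fixed priorities have also been studied [11]. Fixed priorities, however, are only an extreme case of weights. These works do not say whether other weights raise the critical load, or what they achieve above it.

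We answer both questions in the many-source limit, for the worst choice of periods and group sizes.

- For PAoI thresholds of $m+1$ periods, no weights make the violation probability vanish above load $mG((1+1/m)^{1/G}-1)$, and this value is exact (Theorem 1).
- For thresholds of two periods and fixed $G\ge2$, we find the optimal violation probability just above the critical load, up to constant factors. With two periods, its exponent is the golden ratio (Theorem 2).
- For the same thresholds and unrestricted $G$, we find its logarithm asymptotically, including the leading constant (Theorem 3).

The achievability parts of Theorem 1 adapt classical arguments [9], [10], [12], [13]. To our knowledge, its converse for arbitrary weights is new, as are Theorems 2 and 3.

## II. System Model and Problem Formulation

Section II-A extends the model of [7] to several periods. Section II-B defines the quantities to be determined.

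### A. Network Model

A *profile* consists of pairs $(a_g,b_g)$, $g=1,\dots,G$, with $a_g>0$ and $0<b_1<\dots<b_G$. In the system of size $n$, group $g$ has $\lceil na_g\rceil$ sources, and $g(i)$ denotes the group of source $i$. Each source of group $g$ generates a packet at times $0,b_g,2b_g,\dots$. The packets generated by one group at one instant form a *batch*.

A base station (BS) keeps one waiting packet per source, and a new packet replaces a waiting one. The BS sends one packet at a time, without interruption. Arrivals are processed before a selection made at the same instant.

A transmission lasts $V/n$. The variables $V$ are i.i.d. and positive, with $\mathbb E V=1$ and $\mathbb E e^{\theta V}<\infty$ for some $\theta>0$. This is the scaling of [7] with all times divided by $n$. The *mass* of a set of packets is its size divided by $n$. We write
$$\rho=\sum_g \frac{a_g}{b_g},\qquad a=\sum_g a_g,\qquad a_{\min}=\min_g a_g,$$
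and call $\rho$ the *load*. We allow real $n$. Multiplying all $a_g$ and $b_g$ by one constant then only changes $n$ and the time unit.

### B. Peak Age of Information and Problem Formulation

Let $S_i(k)$ and $D_i(k)$ be the generation and delivery times of the $k$-th transmitted packet of source $i$, called update $(i,k)$. Set $S_i(0)=-b_{g(i)}$. The PAoI and its threshold are
$$A_i(k)=D_i(k)-S_i(k-1),\qquad x_i=(m+1)b_{g(i)},$$
where $m\ge1$ is an integer. For $m=1$, there is no violation exactly when each packet is delivered before its successor is generated. This corresponds to the long sampling period regime of [7].

**Definition 1 (Violation probability).** For a given policy, let
$$P_n=\sup_{i,k}\Pr(A_i(k)\ge x_i).$$

**Definition 2 (Optimal worst-case guarantee).** Let $m=1$, and let $P_n(\boldsymbol\mu)$ refer to the randomized policy with weights $\boldsymbol\mu$. Define
$$\epsilon_G(\rho)=\sup\ \limsup_{n\to\infty}\ \inf_{\boldsymbol\mu}P_n(\boldsymbol\mu),\qquad \epsilon_\infty(\rho)=\sup_G\epsilon_G(\rho),$$
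where the first supremum is over profiles with at most $G$ groups and load at most $\rho$. The long-run version $\bar\epsilon_\infty(\rho)$ replaces $\sup_k$ in Definition 1 by $\limsup_{K\to\infty}\frac1K\sum_{k\le K}$.

The weights may differ within a group, and they may depend on the profile and on $n$.

## III. Randomized Scheduling Policy & PAoI Analysis

Section III-A represents the policy by a virtual clock, and Section III-B locates the critical load. Sections III-C and III-D analyze loads just above it.

### A. Randomized Scheduling Policy

Each source has a weight $\mu_i>0$. Whenever the BS is free and some packet waits, it selects a waiting packet with probability proportional to its source's weight [7]. Only ratios of weights matter.

We use the standard exponential representation of weighted sampling [14]. Give each packet an independent $\mathrm{Exp}(1)$ *mark* $E$. A packet of source $i$ generated at time $s$ receives the stamp $\tau(s)+E/\mu_i$. Here the *clock* $\tau(t)$ is the stamp of the last packet selected before $t$, or zero if there is none. The BS always selects the smallest waiting stamp.

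By memorylessness, this realizes the policy. A packet generated at $s$ is still waiting just before $t\in(s,s+b_{g(i)}]$ if and only if
$$E>\mu_i\,(\tau(t)-\tau(s)).\tag{1}$$

Some of our designs arrange the groups in ordered *layers*. Every weight in a layer is at least $e^n$ times every weight in later layers. An arbitrary weight vector counts as a single layer.

### B. PAoI Analysis

Let $F_g(y)$ be the average of $e^{-\mu_i y}$ over group $g$. Given $\zeta>0$, call a sample path *regular* on an interval if the following hold there.

- **(R1)** The mass selected in $[s,t)$ is at most $t-s+\zeta$. It is at least $t-s-\zeta$ if the BS is busy throughout $[s,t)$. Every transmission started in the interval lasts less than $\zeta$.
- **(R2)** For every batch of every group $g$ and all $y\ge0$, the mass of its packets with $E/\mu_i>y$ is within $\zeta$ of $a_gF_g(y)$.
- **(R3)** No packet is selected while a packet of an earlier layer waits.

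Let $Q_h(t)$ be the mass of groups $1,\dots,h$ waiting just before $t$, and let $Q=Q_G$.

For update $(i,k)$, the *tagged packet* is the packet of source $i$ generated at $r=S_i(k-1)+b_{g(i)}$. Whether a packet is the tagged one is decided before its mark is drawn. The tagged mark is therefore $\mathrm{Exp}(1)$.

**Lemma 1.** Fix a profile, $m$, $H>0$ and $\zeta\in(0,1/2)$. For some $c>0$ and all large $n$, the following hold uniformly in the weights.

(a) If $T$ is deterministic, or is a stopping time at which a transmission ends, the path is regular on $[T,T+H]$ with probability at least $1-e^{-cn}$.

(b) Let $\rho<1$. Within a regular interval, $Q$ vanishes somewhere in each subinterval of length $B=(2a+1)/(1-\rho)$. For every $(i,k)$, with probability at least $1-e^{-cn}$, there is $s\le r$ such that $Q(s)=0$ and the path is regular on $[s,r+mb_G]$.

*Proof:* See Appendix A.

We compare the backlog with the classical demand function [12] and its excess,
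$$W_h(t)=\sum_{g\le h}a_g\lceil t/b_g\rceil,\qquad X_h(t)=W_h(t)-t.$$

**Lemma 2.** Let groups $1,\dots,h$ make up the first one or more layers, and let $g(i)\le h$. Suppose that the event in Lemma 1(b) occurs and $A_i(k)\ge x_i$. Move the time origin to the last time $s\le r$ with $Q_h(s)=0$. Let $R(t)$ be the sum of $a_g$ over the batches of these groups generated in $[0,t)$. Then, for $0<t\le r+mb_{g(i)}-\zeta$, we have $Q_h(t)>0$, $R(t)\le W_h(t)$, and
$$Q_h(t)+\big(W_h(t)-R(t)\big)\le X_h(t)+2\zeta.\tag{2}$$

*Proof:* See Appendix B.

Call group $h$ *safe* if $X_h(t)<0$ for some $t\in(0,mb_h]$. By left continuity, we can take $t<mb_h$, which contradicts (2) for small $\zeta$. Hence a safe group $h$ has exponentially small violation probability whenever groups $1,\dots,h$ make up the first layers. Define
$$\rho_{m,G}=mG\left((1+1/m)^{1/G}-1\right),\qquad \rho_G=\rho_{1,G}.$$
As $G$ grows, $\rho_{m,G}$ decreases strictly from $1$ to $m\ln(1+1/m)$.

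**Lemma 3.** (a) If group $h$ is unsafe, then $\sum_{g\le h}a_g/b_g\ge\rho_{m,h}$.

(b) Let $m=1$ and fix $G\ge2$. Suppose that group $G$ is unsafe and $\rho\le\rho_G+\delta$. Normalize $b_1=1$ and set $b_{G+1}=2$. Uniformly as $\delta\to0$,
$$b_j\to2^{(j-1)/G},\qquad 0\le X_G(b_j)=O(\delta)\qquad (1\le j\le G+1),$$
and $a_j=b_{j+1}-b_j+O(\delta)$ for $j\le G$.

*Proof:* See Appendix C.

**Theorem 1.** Fix $m,G\ge1$.

(i) For each profile with $G$ groups and load below $\rho_{m,G}$, the weights $\mu_i=e^{-ng(i)}$ give $P_n=e^{-\Omega(n)}$.

(ii) For each load above $\rho_{m,G}$, some profile with $G$ groups has $\liminf_n\inf_{\boldsymbol\mu}P_n(\boldsymbol\mu)>0$.

(iii) EDF, which selects the waiting packet due to be replaced first, gives $P_n=e^{-\Omega(n)}$ for each profile with load below one.

*Proof:* See Appendix D.

### C. PAoI Analysis for a Fixed Number of Periods

In the rest of the main text, $m=1$. Our lower bounds use slightly enlarged Liu–Layland profiles:
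$$1=b_1<\dots<b_G<b_{G+1}=2,\qquad a_g=(1+\beta)(b_{g+1}-b_g),\tag{3}$$
with $0<\beta\le1/2$. At each time $b_h$, a mass of about $\beta b_h$ remains unserved. This limits how far the clock can advance, whatever the weights.

**Lemma 4.** Consider (3) with arbitrary weights. Let the path be regular on $[0,2]$, with $(2G+1)\zeta\le\beta^2$. Put $\tau_g=\tau(b_g)-\tau(0)$ and $e^{-L}=\max_gF_g(\tau_g)$. Then a mass of at least $a_{\min}e^{-L}-\zeta$ of the packets generated at time $0$ is replaced. Moreover, for $1\le h\le G$,
$$\beta b_h-\beta^2\le3e^{-L\tau_h/\tau_G}+\sum_{g<h}a_ge^{-L(\tau_h/\tau_g-1)}.\tag{4}$$

*Proof:* See Appendix E.

**Theorem 2.** Fix $G\ge2$, and let $\kappa_G$ be the positive root of $\kappa^G=(\kappa+1)^{G-1}$. As $\delta\downarrow0$,
$$\epsilon_G(\rho_G+\delta)=\Theta\left(\delta^{\kappa_G}\right),$$
with constants depending only on $G$.

*Proof:* See Appendix F.

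### D. PAoI Analysis for an Unrestricted Number of Periods

The exponent $\kappa_G$ is unbounded in $G$. Without a restriction on $G$, the power law takes a different form.

**Theorem 3.** As $\delta\downarrow0$, both $\epsilon_\infty(\ln2+\delta)$ and $\bar\epsilon_\infty(\ln2+\delta)$ equal
$$\exp\left(-(1+o(1))\frac{(\ln2)^2}{\delta\ln(1/\delta)}\right).$$

*Proof:* See Appendix H.

Since $\epsilon_\infty$ is nondecreasing, inversion gives the load that can be guaranteed for a given target.

**Corollary 1.** As $\epsilon\downarrow0$,
$$\sup\{\rho:\epsilon_\infty(\rho)\le\epsilon\}=\ln2+(1+o(1))\frac{(\ln2)^2}{\ln(1/\epsilon)\,\ln\ln(1/\epsilon)}.$$

## IV. Randomized Scheduling Weight Design

We now give the weights that attain Theorems 2 and 3. If every group is safe, the weights of Theorem 1(i) suffice. We therefore assume that some group is unsafe.

### A. Geometric Weight Design

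When $\rho\le\rho_G+\delta<\rho_{G-1}$, Lemma 3(a) shows that only group $G$ can be unsafe.

> **Geometric design.** Give each source of group $g$ the weight $\mu_g=(1+1/\kappa_G)^{G-g}$.

Thus $\mu_G=1$ and $\mu_1=\kappa_G$. Heavier weights protect the fast groups, but their next packets then delay the slow groups. The ratio $1+1/\kappa_G$ balances these effects.

### B. Backlog-Based Weight Design

Let $\rho\le\ln2+\delta$, and let $h$ be the last unsafe group. Rescale so that $b_h=2$. Write $W=W_h$, $X=X_h$ and $\sigma=\sqrt\delta$. The next lemma shows that the profile must be close to the extremal one.

**Lemma 5.** For small $\delta$, the following hold with absolute constants.

(a) $\int_1^2X(t)t^{-2}dt\le\delta$, and $0\le X\le11\sigma$ on $[1,2]$.

(b) The groups with $b_g\le1$ have total load $O(\sigma)$.

(c) For $t\in[1,2]$, $M(t):=\sum_{1<b_g\le t}a_g=t-1+O(\sigma)$.

(d) $X(2+C\sigma)<0$ for some constant $C$.

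*Proof:* See Appendix G.

> **Backlog-based design.** Fix $\lambda\in(0,1/10)$. Let $J=\lceil\delta^{-1/4}\rceil$, $\omega=1/J$, $t_j=1+j\omega$, $U_0=1$, and
> $$L_\lambda=\frac{(1-3\lambda)\ln^2(2-4\lambda)}{\delta\ln(1/\delta)}.$$
> For $0\le j<J$, set
> $$I_j=\int_{t_j}^{t_{j+1}}(X(t)+\lambda\delta)\,dt,\qquad \phi_j=\frac{(1-\lambda)\omega^2}{I_j},\qquad U_{j+1}=\Big(1+\frac{\phi_j}{L_\lambda}\Big)U_j.$$
> The groups with periods in $(1,2]$ form one layer, in which periods in $(t_j,t_{j+1}]$ get weight $\nu_j=L_\lambda/U_j$. Every other group forms its own layer. Layers are ordered by period.

The clock runs at a speed of roughly one over the product of the backlog and the current weight. Where the backlog is small, the clock runs fast, so the weights can fall quickly.

## V. Numerical Results

The table evaluates the constants in Theorem 2.

| $G$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
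| Critical load $\rho_G$ | 0.828 | 0.780 | 0.757 | 0.743 | 0.718 |
| Exponent $\kappa_G$ | 1.62 | 2.15 | 2.63 | 3.08 | 5.06 |

For example, take (3) with periods $1$ and $\sqrt2$ at load $\rho_2+\delta$, with $\delta$ small, and let $n\to\infty$.

- Any fixed priority order of the sources gives $P_n\to1$, by the backlog bound in Appendix D.
- Equal weights give $\Omega(\delta)$. By symmetry, each first packet is unserved at time $1$ with probability tending to $\beta/(1+\beta)$.
- The weight ratio $\kappa_2=(1+\sqrt5)/2$ gives $\Theta(\delta^{\kappa_2})$, and no weights improve this order.
- EDF gives $P_n\to0$.

## VI. Conclusion

We determined how far the randomized framework of [7] extends to heterogeneous periods in large systems. For thresholds of two periods, its worst-case critical load is $\ln2$, and we found the sharp growth of the violation probability above that load. Particular profiles can do better than this worst case. Sharp growth rates for larger thresholds, and the long-run counterpart of Theorem 2, remain open.

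## References

[1] R. D. Yates et al., "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] I. Kadota et al., "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

[4] J.-B. Seo and J. Choi, "On the outage probability of peak age-of-information for D/G/1 queuing systems," *IEEE Commun. Lett.*, vol. 23, no. 6, 2019.

[5] C. Li et al., "Scheduling with soft age of information deadlines," *IEEE Internet Things J.*, 2024.

[6] K.-Y. Lin, Y.-C. Huang, and Y.-P. Hsu, "Scheduling for periodic multi-source systems with peak-age violation guarantees," *IEEE Trans. Commun.*, vol. 71, no. 12, 2023.

[7] K.-Y. Lin, W.-L. Lu, Y.-P. Hsu, and Y.-C. Huang, "Randomized scheduling for PAoI violation guarantees in periodic multi-source systems," arXiv:2501.17412, 2025.

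[8] C. A. Waldspurger and W. E. Weihl, "Lottery scheduling: Flexible proportional-share resource management," in *Proc. OSDI*, 1994.

[9] C. L. Liu and J. W. Layland, "Scheduling algorithms for multiprogramming in a hard-real-time environment," *J. ACM*, vol. 20, no. 1, 1973.

[10] J. P. Lehoczky, "Fixed priority scheduling of periodic task sets with arbitrary deadlines," in *Proc. IEEE RTSS*, 1990.

[11] K.-H. Chen, G. von der Brüggen, and J.-J. Chen, "Analysis of deadline miss rates for uniprocessor fixed-priority scheduling," in *Proc. IEEE RTCSA*, 2018.

[12] J. Lehoczky, L. Sha, and Y. Ding, "The rate monotonic scheduling algorithm: Exact characterization and average case behavior," in *Proc. IEEE RTSS*, 1989.

[13] E. Bini, G. C. Buttazzo, and G. M. Buttazzo, "Rate monotonic analysis: The hyperbolic bound," *IEEE Trans. Comput.*, vol. 52, no. 7, 2003.

[14] B. Rosén, "Asymptotic theory for order sampling," *J. Statist. Plann. Inference*, vol. 62, 1997.

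## Appendix A: Proof of Lemma 1

In all appendices, the profile and the other parameters are fixed first. Then $\zeta$ is chosen small enough, and finally $n$ is taken large.

(a) The transmissions started from $T$ on have fresh i.i.d. lengths. Consider the first $\lceil(H+2)n\rceil$ of them. By the Chernoff and union bounds, every run of $l$ consecutive ones lasts $l/n\pm\zeta/4$, except with exponentially small probability.

For deterministic $T$, a transmission may also be in progress at $T$. The expected number of starts in any interval of length $1/n$ is at most a constant $C$, by the renewal bound. The residual time therefore exceeds $\zeta/4$ with probability at most $C\sum_{j\ge0}\Pr(V>j+n\zeta/4)$, which is exponentially small. These facts give (R1).

The interval contains boundedly many batches, all with fresh marks. Apply Hoeffding's inequality at finitely many quantiles of the continuous function $F_g$, and extend to all $y$ by monotonicity. This gives (R2), uniformly in the weights. Finally, each of the $O(n)$ selections violates (R3) with probability $O(ne^{-n})$.

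(b) If $Q>0$ throughout $[u,u+B]$, then (R1) gives
$$Q(u+B)\le a+(\rho B+a)-B+2\zeta<0,$$
where one $\zeta$ absorbs the rounding of group sizes. This is impossible. So, within a regular interval, every source is selected in each subinterval of length $B+2b_G$. The bound in (a) holds conditionally on the past at transmission ends, so every source has infinitely many updates almost surely.

Let $N=\lceil B/b_1\rceil+2$. Set $T=0$ if $k\le N$, and $T=D_i(k-N)$ otherwise. Apply (a) with $H=(N+m+1)(B+2b_G)$. On a regular path, $r+mb_G\le T+H$.

If $k\le N$, take $s=0$. Otherwise, $S_i(k-N+2)>T$, so $r>T+(N-2)b_1\ge T+B$. Hence $Q$ vanishes somewhere in $[T,r]$. ∎

## Appendix B: Proof of Lemma 2

A violation means $D_i(k)\ge r+mb_{g(i)}$. By (R1), queue $i$ is then non-empty on $(r,r+mb_{g(i)}-\zeta]$. With the choice of origin, this gives $Q_h>0$ on the stated range.

The BS is thus busy on $[0,t)$, and by (R3) it selects only from groups $1,\dots,h$. By (R1) and rounding, $Q_h(t)\le R(t)-t+2\zeta$, which is (2). Finally, group $g$ has at most $\lceil t/b_g\rceil$ batches in $[0,t)$, so $R(t)\le W_h(t)$. ∎

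## Appendix C: Proof of Lemma 3

(a) Let $k_h=m$, and let $k_g=\lceil mb_h/b_g\rceil-1\ge m$ for $g<h$. Put $u_g=k_gb_g\le mb_h$ and $w_g=k_ga_g$. For $t\le mb_h$,
$$a_g\lceil t/b_g\rceil\le w_g\left(1+\mathbf 1\{t>u_g\}/k_g\right).\tag{5}$$
Relabel so that $u_1\le\dots\le u_h$. Group $h$ stays strictly last. For $j\le h+1$, set
$$Z_j=\sum_{g\le h}w_g+\frac1m\sum_{g<j}w_g.$$
Since $h$ is unsafe, $u_j\le W_h(u_j)\le Z_j$. Also $Z_{h+1}=(1+1/m)Z_1$. By the AM–GM inequality,
$$\sum_{g\le h}\frac{a_g}{b_g}=\sum_j\frac{w_j}{u_j}\ge\sum_j\frac{w_j}{Z_j}=m\sum_j\Big(\frac{Z_{j+1}}{Z_j}-1\Big)\ge\rho_{m,h}.\tag{6}$$

(b) Both inequalities in (6) now have slack at most $\delta$. The second forces $Z_{j+1}/Z_j\to2^{1/G}$, so each $w_j/Z_G$ is bounded away from zero. The first then forces $Z_j/u_j=1+O(\delta)$.

If some $k_g\ge2$, then (5) gives $W_G(u_G)\le Z_G-w_g/2<u_G$, a contradiction. Hence $u_g=b_g$ and $w_g=a_g$ for all $g$. It follows that $W_G(b_j)=Z_j$ for $j\le G+1$, where $Z_{G+1}=2Z_1$. All claims follow. ∎

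## Appendix D: Proof of Theorem 1

(i) Every group is safe by Lemma 3(a), and each forms its own layer. Apply Lemmas 1 and 2.

(ii) Let $b_g=(1+1/m)^{(g-1)/G}$ for $g\le G+1$, and let $a_g=(1+\beta)m(b_{g+1}-b_g)$ with $\beta>0$. The load is $(1+\beta)\rho_{m,G}$.

Take a path regular on $[0,m+1]$, and let $t\in(j,j+1]$ with $j\in\{0,\dots,m\}$. Let $h\le G$ be the largest index with $jb_h<t$. Then $t-j\le m(b_{h+1}-1)$.

The batches generated at times $jb_g$, $g\le h$, arrive in $[j,t)$ and are not replaced before $t$. Their mass is at least $(1+\beta)m(b_{h+1}-1)$. By (R1),
$$Q(t)\ge\beta m(b_{h+1}-1)-\zeta\ge q:=\beta(b_2-1)/2.$$

Let source $i$ have the smallest weight. Whenever at least $qn$ packets wait, it is selected with conditional probability at most $1/(qn)$. It therefore loses the first $\lceil(m+2)n\rceil$ such selections with probability at least $e^{-(m+2)/q}-o(1)$. On a regular path, this implies $D_i(1)\ge m+1\ge mb_{g(i)}$, which is a violation.

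(iii) It suffices to treat $m=1$. Lemma 1 holds for EDF if regularity is taken to mean (R1) alone. Let $d=r+b_{g(i)}$, and call a packet urgent if it is due to be replaced by time $d$. Let $s\le r$ be the last time just before which no urgent packet waits.

Under a violation, the BS is busy on $[s,d-\zeta)$ and selects only urgent packets generated from $s$ on. Their mass is at most $\rho(d-s)+\zeta$. By (R1), $(1-\rho)(d-s)\le3\zeta$. Since $d-s\ge b_1$, this fails for small $\zeta$. ∎

## Appendix E: Proof of Lemma 4

The first claim follows from (1) and (R2). For the second, note that $\tau_1>0$, because a packet is selected in $[0,1)$. Jensen's inequality for $y\le\tau_g$ and monotonicity for $y\ge\tau_g$ give
$$F_g(y)\le e^{-L\min\{1,\,y/\tau_g\}}.$$

A mass of at least $(1+\beta)b_h$ is generated in $[0,b_h)$, and at most $b_h+\zeta$ is selected. Count the unselected packets, including replaced ones, using (1) and (R2):
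$$\beta b_h-\zeta\le\sum_ga_gF_g(\tau_{\min\{g,h\}})+\sum_{g<h}a_gF_g(\tau_h-\tau_g)+2G\zeta.$$
In the first sum, each $F_g$ is at most $e^{-L\tau_h/\tau_G}$. In the second, it is at most $e^{-L\tau_h/\tau_G}+e^{-L(\tau_h/\tau_g-1)}$. Since $2a\le3$, (4) follows. ∎

## Appendix F: Proof of Theorem 2

Write $\kappa=\kappa_G$, so that $\kappa=(1+1/\kappa)^{G-1}$.

**Lower bound.** Use (3) with $b_g=2^{(g-1)/G}$ and $\beta=\delta/\rho_G$. The load is $\rho_G+\delta$. On a regular path, put $z=\ln(12/\beta)/L$.

The left side of (4) is at least $\beta/2$, and the sum on the right is at most $3e^{-L(\tau_h/\tau_{h-1}-1)}$ for $h>1$. So for each $h$,
$$\tau_h\le z\tau_G\qquad\text{or}\qquad \tau_h\le(1+z)\tau_{h-1},$$
and the first alternative holds for $h=1$. Start from the last $h$ for which it holds and apply the second alternative up to $G$. This gives $z(1+z)^{G-1}\ge1$, hence $z\ge1/\kappa$ and $e^{-L}\ge(\beta/12)^\kappa$.

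By Lemmas 1 and 4, with probability tending to one, a fraction $\Omega(\delta^\kappa)$ of the sources lose their first packet. Each of them has $A_i(1)\ge x_i$. Averaging over the sources proves the bound.

**Upper bound.** We may assume that there are $G$ groups and that group $G$ is unsafe. Use the geometric design and the normalization of Lemma 3(b). Write $W=W_G$ and $X=X_G$. Choose $\eta=C\delta$ with $X(b_j)\le\eta$ for all $j\le G+1$, and let $2\zeta\le\eta$.

Suppose that a source of group $g$ has a violation on the event of Lemma 1(b). Take the origin of Lemma 2, and shift the clock so that $\tau(0)=0$. Put
$$d=r+b_g-\eta,\qquad s_j=b_j-\eta,\qquad \ell=\ln\frac{a_{\min}}{4\eta}.$$

Whenever $s_j\le d$, (2) gives $Q(s_j)\le3\eta$ and $W(s_j)-R(s_j)\le3\eta$. The latter difference consists of whole batches, so it is zero. Therefore group $G$ has a batch in $[0,s_1)$. Likewise, if $s_{j+1}\le d$, group $j$ has its second batch in $[b_j,s_{j+1})$.

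Neither batch is replaced by the end of its interval. By (1) and (R2),
$$\tau(s_1)\ge\ell,\qquad \mu_j\big(\tau(s_{j+1})-\tau(s_j)\big)\ge\ell\quad\text{if }s_{j+1}\le d.\tag{7}$$
Since $\mu_1=\kappa$ and $\mu_{j+1}/\mu_j=\kappa/(\kappa+1)$, induction gives $\mu_j\tau(s_j)\ge\kappa\ell$ whenever $j\le G$ and $s_j\le d$.

*Case 1: $r<b_g$.* We claim that $r<4\eta$. Otherwise, $t=b_g+3\eta\le d$, and the second batch of group $g$ has not arrived before $t$. Then $W(t)-R(t)\ge a_g$, while $X(t)\le a_g-2\eta$. This contradicts (2).

A batch with weight at least $1$ arrives at time $0$, and a mass of at most $5\eta$ is selected before $r$. By (R2), $\tau(r)\le1$ for small $\delta$. As $s_g\le d$, we get
$$\mu_g(\tau(d)-\tau(r))\ge\kappa\ell-\kappa.$$

*Case 2: $r\ge b_g$.* Since $2b_2<3$,
$$X(2b_2-\eta)=2a+a_1-2b_2+\eta=1-b_2+O(\delta)<-2\zeta.$$
So (2) forces $r+b_g<2b_2$. Thus $g=1$ and $r<2$, and the tagged packet lies in the second batch of group 1. Now $d\ge s_{G+1}$ and $r<s_2\le s_G$. By (7) with $j=G$, $\mu_1(\tau(d)-\tau(r))\ge\kappa\ell$.

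In both cases, (1) shows that the tagged mark exceeds $\kappa(\ell-1)$. Hence
$$P_n\le e^{-\kappa(\ell-1)}+e^{-cn}=O(\delta^\kappa)+e^{-cn}.\qquad∎$$

## Appendix G: Proof of Lemma 5

The integral $\int_1^2\lceil t/b\rceil t^{-2}dt$ equals $1/b$ for $b\in[1,2]$, $(1+b)/(2b)$ for $b\in[2/3,1]$, and $5/(6b)$ for $b\in[1/2,2/3]$. For $b\le1/2$, it is at most $(\ln2)/b+1/2\le0.95/b$. In all cases, it is at most $(1-(1-b)^+/20)/b$. Multiplying by $a_g$ and summing over $g\le h$ gives
$$\int_1^2\frac{X(t)}{t^2}\,dt+\frac1{20}\sum_{g\le h}\frac{a_g}{b_g}(1-b_g)^+\le\delta.\tag{8}$$

(a) We have $X\ge0$ on $(0,2]$ because $h$ is unsafe. Also $X(s)\ge X(t)-\sigma$ for $s\in[t,t+\sigma]$. So (8) gives $X\le5\sigma$ on $[1,2-\sigma]$. On $[2-\sigma,2]$, use $W(t)\le2W(1)\le2+10\sigma$. In particular,
$$W(t)-W(s)=t-s+O(\sigma)\qquad(1\le s\le t\le2).\tag{9}$$

(b) By (8), the groups with $b_g\le1-\sigma$ have load at most $20\sigma$. A group with $1-\sigma<b_g<1$ contributes $a_g$ to $W(2)-W(2-2\sigma)$. A group with $b_g=1$ contributes $a_g$ to $W(1+\sigma)-W(1)$. Both differences are $O(\sigma)$ by (9).

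(c) By (b), the groups with $b_g\le1$ contribute $O(\sigma)$ to $W(t)$ for $t\le3$. So (9) with $s=1$ gives the claim for $t<2$, after taking right limits. Also $M(2)=W(1)+O(\sigma)=1+O(\sigma)$.

(d) For $2\le t\le3$, we have $W(t)\le2M(2)+M(t/2)+O(\sigma)=1+t/2+O(\sigma)$. ∎

## Appendix H: Proof of Theorem 3

Since $\bar\epsilon_\infty\le\epsilon_\infty$, it suffices to bound $\bar\epsilon_\infty$ from below and $\epsilon_\infty$ from above.

**Lower bound.** Use (3) with $G=\lceil\delta^{-2}\rceil$ and $b_g=2G/(2G+1-g)$. Then $a_{\min}\ge1/(2G)$, and the load is
$$\rho=(1+\beta)\sum_{j=G}^{2G-1}\frac1j=(1+\beta)\big(\ln2+O(\delta^2)\big).$$
Choose $\beta\sim\delta/\ln2$ so that $\rho=\ln2+\delta$.

On a regular path, let $h_0$ be the last $h$ with $3e^{-L\tau_h/\tau_G}\ge\beta^2$. It exists by (4) with $h=1$, and it satisfies
$$\tau_G/\tau_{h_0}\ge L/\ln(3/\beta^2).$$
Put $Y_h=\sum_{g<h}a_g\tau_g^L$. For $h>h_0$, (4) and $x-1\ge\ln x$ give $(1-2\beta)\beta b_h\le Y_h\tau_h^{-L}$. Hence
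$$Y_{h+1}=Y_h+a_h\tau_h^L\le Y_h\exp\left(\frac{a_h/b_h}{(1-2\beta)\beta}\right).$$
Multiply over $h>h_0$, and use $Y_{G+1}\ge a_{\min}\tau_G^L$ and $Y_{h_0+1}\le a\tau_{h_0}^L$. We obtain
$$L\ln\frac{L}{\ln(3/\beta^2)}\le\frac{\rho}{(1-2\beta)\beta}+\ln(3G)=(1+o(1))\frac{(\ln2)^2}{\delta}.$$
Thus $L\le L^*$ on every regular path, for a deterministic
$$L^*=(1+o(1))\frac{(\ln2)^2}{\delta\ln(1/\delta)}.$$

Every period divides $2G$, so all queues are refilled at each multiple $T$ of $2G$. Lemma 4 and the argument above therefore apply to each cycle $[T,T+2G)$. On a regular cycle, a fraction at least $e^{-L^*}/(4G)$ of the sources lose the packet generated at $T$. By Lemma 1(b), each of them is selected later in the same cycle, and the first such update is a violation.

A source starts at most $2GK$ updates in the first $K$ cycles. Each cycle is regular with probability at least $1/2$. So, for every $K$, the average of $\Pr(A_i(k)\ge x_i)$ over all $i$ and $k\le2GK$ is at least $e^{-L^*}/(16G^2)$. Since $\ln G=o(L^*)$, the lower bound follows.

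**Upper bound.** We may assume that some group is unsafe. Use the backlog-based design, with $\lambda$ fixed and $\delta$ small. The estimates in $\delta$ below are uniform over profiles.

Groups with period above $2$ are safe by the choice of $h$. Groups with period at most $1$ are safe by Lemmas 5(b) and 3(a). It remains to consider a violation in a group $g$ with $1<b_g\le2$, on the event of Lemma 1(b). Take the origin of Lemma 2 and put $d=r+b_g-\zeta$. By (2) and Lemma 5(a),
$$Q_h(t)+W(t)-R(t)=O(\sigma)\qquad(1\le t\le\min\{d,2\}).\tag{10}$$

*Step 1: growth of $U_j$.* By Lemma 5(a), $\sum_jI_j/t_{j+1}^2\le(1+\lambda)\delta$. If $t_{p'}-t_p\ge\lambda/4$, the Cauchy–Schwarz inequality gives
$$\sum_{j=p}^{p'-1}\phi_j\ge\frac{1-\lambda}{(1+\lambda)\delta}\Big(\sum_{j=p}^{p'-1}\frac{\omega}{t_{j+1}}\Big)^2\ge(1-2\lambda-o(1))\frac{\ln^2(t_{p'}/t_p)}{\delta}.$$
Also $\phi_j\le\omega/(\lambda\delta)=o(L_\lambda)$. Therefore
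$$\ln\frac{U_{p'}}{U_p}\ge\frac{\ln^2(t_{p'}/t_p)}{\ln^2(2-4\lambda)}\ln\frac1\delta.$$
For small $\delta$, this yields
$$U_p\ge1/\delta\ge L_\lambda\ \text{ if }t_p\ge2-4\lambda,\qquad U_{p'}\ge2U_p\ \text{ if }t_{p'}-t_p\ge\lambda/4.\tag{11}$$

*Step 2: progress of the clock.* We show that, for $0\le j<J$,
$$\tau(t_{j+1})-\tau(t_j)\ge U_{j+1}-U_j\qquad\text{if }t_{j+1}\le d.\tag{12}$$
Call a group heavy if its period is at most $t_j$, and light if its period lies in $(t_j,2]$. Light weights are at most $\nu_j$.

The heavy groups' share of $W$ grows by $O(\sigma)$ between $t_j$ and $t_{j+1}$. Indeed, only periods at most $1$ or equal to $t_j$ contribute, and Lemma 5(b) and (c) bound these. The heavy arrivals in $[t_j,t_{j+1})$ exceed this growth by at most $W(t_j)-R(t_j)$, up to rounding. By (10), the heavy mass selected in this interval is $O(\sigma)$. By (R1) and (R3), the light mass selected is at least $\omega-O(\sigma)$.

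Cut the interval into pieces of length at most $\lambda\delta/2$, with batches arriving only at left endpoints. The number of pieces is bounded independently of $n$ and $\zeta$. For piece $l$, define:

- $v_l$, the light mass selected in it;
- $q_l$, the light mass waiting just before its end;
- $\Delta_l$, the increment of the clock;
- $y_l$, the infimum of $X+\lambda\delta$ over its interior.

By (2) and (R1), $q_l+v_l\le y_l$. Applying (1) and (R2) to each light batch gives
$$q_l\ge(q_l+v_l)e^{-\nu_j\Delta_l}-2G\zeta.$$
Using $1-e^{-x}\le x$, we get $\nu_j\Delta_l\,y_l\ge v_l-2G\zeta$.

Let $o_\zeta(1)$ denote terms that vanish as $\zeta\to0$, uniformly over paths. By (R1), $\sum_lv_ly_l\le I_j+o_\zeta(1)$. The Cauchy–Schwarz inequality now gives
$$\nu_j\sum_l\Delta_l\ge\sum_l\frac{v_l}{y_l}-o_\zeta(1)\ge\frac{(\omega-O(\sigma))^2}{I_j}-o_\zeta(1)\ge\phi_j,$$
because $\sigma=o(\omega)$. Since $\phi_j/\nu_j=U_{j+1}-U_j$, this proves (12).

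*Step 3: the tagged packet.* Let $b_g\in(t_j,t_{j+1}]$, and take $\zeta<b_g-t_j$, so that $d\ge t_j$. We claim that $\tau(d)-\tau(r)\ge U_j$.

First suppose that $r\le\lambda$. Let $t_p$ be the first grid point with $t_p\ge2-4\lambda$. The groups with periods in $(t_p,2]$ have weights at most $1$, by (11). Their mass is $4\lambda-o(1)$, by Lemma 5(c). By (10), their batches generated in $[0,1)$ have mass at least $3\lambda$.

None of these batches is replaced by time $1$, and a mass of at most $\lambda+\zeta$ is selected before $r$. By (1) and (R2),
$$O(\sigma)=Q_h(1)\ge\lambda e^{-(\tau(1)-\tau(r))}-2G\zeta.$$
Hence $\tau(1)-\tau(r)\ge1=U_0$. Adding (12) over the first $j$ intervals proves the claim.

Now suppose that $r>\lambda$. By (2) and Lemma 5(d), $d<2+C\sigma$. Since $d=r+b_g-\zeta$, it follows that
$$\min\{d,2\}\ge\max\{r,b_g\}+\lambda/2.$$
Choose grid points $t_p<t_{p'}$ between $\max\{r,b_g\}$ and $\min\{d,2\}$ with $t_{p'}-t_p\ge\lambda/4$. By (12) and (11),
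$$\tau(d)-\tau(r)\ge U_{p'}-U_p\ge U_p\ge U_j.$$

In both cases, (1) shows that the tagged mark exceeds $\nu_jU_j=L_\lambda$. Thus $P_n\le e^{-L_\lambda}+e^{-cn}$, and $\epsilon_\infty(\ln2+\delta)\le e^{-L_\lambda}$ for all sufficiently small $\delta$. Letting $\lambda\downarrow0$ completes the proof. ∎
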